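# Geometrically Intrinsic Recursive Filters of Every Order, with Errors Uniform in Time under Detectability and Stabilizability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A possibly degenerate diffusion on a manifold is observed at equally spaced times through a map into a second manifold. The state noise and the Gaussian observation noise both have size $\gamma$. The geometry and the coefficients are smooth, with uniform bounds. Darling approximated the conditional mean and variance after one observation, in a weak sense and to a fixed order. For each $k$ we construct a coordinate-free, finite-dimensional recursive filter which computes conditional expectations of smooth functions of the estimation error, measured in units of $\gamma$, to within $O(\gamma^{k+1})$ in every $L^s$, $s<\infty$. Suppose that the linearized system is uniformly detectable and stabilizable. Then, for an initial law with an Edgeworth expansion at scale $\gamma$, the bound is uniform over $\exp(\lambda_0/\gamma^2)$ observations. If the noise-free system is also globally detectable, a version with resets satisfies the bound for every initial law and for all time, after $O(\log(1/\gamma))$ observations. The first correction is explicit. It shows that Darling's formula can differ from the conditional mean by a term of order $\gamma^2$.

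**AMS (2020) SUBJECT CLASSIFICATION:** Primary: 60G35, 58J65. Secondary: 93E11

**KEY WORDS:** nonlinear filter, small noise, Edgeworth expansion, detectability, exponential barycentre, extended Kalman filter

# 1 Overview

We strengthen the main theorem of Darling [4] in three respects: the sense of the approximation, its order, and the number of observations for which it holds.

## 1.1 State Process and Observations

Let $N$ be a manifold with a torsion-free connection $\nabla$. Let $X(t)$ be a diffusion on $N$ with generator $\xi+\frac12\gamma^2\Delta$, where $\xi$ is a vector field, $\Delta f\equiv\alpha\cdot\nabla df$, and $\alpha$ is a possibly degenerate covariance tensor. Fix $\delta>0$ and write $X_n\equiv X(n\delta)$. Given a map $\psi$ from $N$ to a Riemannian manifold $M$, we observe

$$Y_n\equiv\exp_{\psi(X_n)}(\gamma V_n),\qquad n\ge1. \tag{1}$$

Conditionally on $X$, the $V_n$ are independent standard Normal tangent vectors. This is the scaling of [4, Section 6.2]. Put $\mathcal Y_n\equiv\sigma(Y_1,\dots,Y_n)$, and write $\log$ for the local inverse of $\exp$.

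## 1.2 The Single-Observation Theorem

Theorem 6.3 of [4] concerns $n=1$. With $\bar x$ the predicted state and $\hat Z$ the centred innovation, it gives a quadratic polynomial $W$ in $\hat Z$ which approximates the conditional mean in the sense that

$$E\big[h(\hat Z)\otimes(W-\log_{\bar x}X_1)\big]=O(\gamma^4) \tag{2}$$

for test functions $h$. The variance is treated similarly. Since $\hat Z$ has size $\gamma$, a fixed smooth $h$ is almost affine on the relevant range, and (2) says little about $W-E[\log_{\bar x}X_1|Y_1]$. The stability of the resulting recursion is left aside in Darling [3, Section 1.3.e].

## 1.3 Approximation of the Conditional Distribution to Every Order

Our filter of order $k$ carries a point $x_n$, a covariance tensor $P_n$, and polynomials $c_{n,1},\dots,c_{n,k}$ on $T^*_{x_n}N$, with $\deg c_{n,j}\le3j$. Let $U_n\equiv\gamma^{-1}\log_{x_n}X_n$, and let $g_P$ denote integration against $N(0,P)$. Our main result, Theorem 6.3, states that

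$$E[f(U_n)|\mathcal Y_n]=g_{P_n}f+\sum_{j=1}^k\gamma^j g_{P_n}\big(c_{n,j}(\partial)f\big)+O(\gamma^{k+1}) \tag{3}$$

in every $L^s$, $s<\infty$, for smooth $f$ whose derivatives have a fixed polynomial rate of growth. Under the uniform smoothness assumptions of Section 2.1, this holds in three ranges.

* For an initial law with an Edgeworth expansion at scale $\gamma$, such as a Normal law, it holds for each fixed $n$.
* If also the linearized system is uniformly detectable and stabilizable, it holds uniformly for $n\le\exp(\lambda_0/\gamma^2)$. Under these hypotheses alone, only the constant $\lambda_0$ can be improved.
* If also the noise-free system is globally detectable, and the filter is reset when it loses the state, it holds uniformly for all $n$. After $O(\log(1/\gamma))$ steps, no assumption on the initial law is needed.

The covariance $P_n$ may be singular, and the conditional law need not have a density.

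We assume more smoothness than [4], which works with $C^3$ coefficients. We also require Normal observation noise and, at small times, more than three moments of the initial law. (The proof in [4] uses normality too; see its equations (70), (71) and (77).)

## 1.4 Conditional Moments and Exponential Barycentres

In the same ranges, Corollary 6.4 gives all conditional moments, and a point $\hat x_n$ with $E[\log_{\hat x_n}X_n|\mathcal Y_n]=O(\gamma^{k+2})$. This is an approximate exponential barycentre in the sense of Émery and Mokobodzki [6]. Thus $k=2$ already gives the order $\gamma^4$ of (2) in the strong sense.

The recursion for $k=1$ is written out in Proposition 4.3. In Section 6.5 it shows that $W$ can miss the conditional mean by a term of order $\gamma^2$, and that the prior mean and covariance do not determine that term.

## 1.5 Earlier Work

Picard [13], [14] proved error bounds for approximate filters, including the extended Kalman filter, in continuous time with small noise. Maybank [12] propagated a Normal density multiplied by a linear factor. Yoshida [17] developed asymptotic expansions of conditional expectations. Higher-order extended Kalman filters for the Mortensen observer appear in Breiten, Ramme and Schröder [2]. Del Moral and Gerber [5] bound, uniformly in time, the error of a linearized Kalman filter for nearly affine models.

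The closest work is that of Kurisaki [8], [9], [10]. He obtains expansions of every order, with finite triangular recursions and a Normal-times-polynomial form like (3). His model is Euclidean, with small state noise and continuous observations, and his remainder is bounded in probability on a fixed time interval. Kurisaki and Takeda [11] recentre such an expansion in order to run it for long times. They leave open both a proof of long-time accuracy and a stable version beyond second order. We settle the analogous questions for the model (1), and make no claim about their algorithm or noise regime. We know of no earlier finite-dimensional recursion for a partially observed nonlinear system which is proved accurate to every order in the noise, uniformly in time.

Several ingredients are borrowed. The pair $(x_n,P_n)$ is an extended Kalman filter with parallel transport, in the manner of Ge, van Goor and Mahony [7]. Lemma 2.5 is a version of a theorem of Anderson and Moore [1]. Lemma 5.1 is a local stability estimate of the kind in Song and Grizzle [15]. Lemma 3.2 uses the backward equation as in Talay and Tubaro [16].

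The main new step is Proposition 5.4. It propagates test functions backwards through the *linear* filter, and gains a power of $\gamma$ at each pass. No stability theorem for the optimal nonlinear filter is needed.

# 2 Geometry and the Linearized Filter

## 2.1 Geometric Notation and Standing Assumptions

Call a tensor field **uniformly smooth** if it is bounded together with each of its covariant derivatives. We assume the following throughout.

* $M$, and $N$ with some reference metric, are complete, with positive injectivity radius and uniformly smooth curvature. Distances are denoted by $d$.
* The difference between $\nabla$ and the Levi-Civita connection of $N$ is uniformly smooth.
* $\alpha=\sum_a\sigma_a\otimes\sigma_a$ is a finite sum, and $\xi$, the vector fields $\sigma_a$, and $d\psi$ are uniformly smooth.

These bounds are automatic for smooth data on compact manifolds. If $N=\mathbb R^p$ with its flat connection, only the derivatives of $\xi$ enter the estimates, so $\xi$ itself may be unbounded. One may take for $\nabla$ the connection which [4] derives from $\alpha$, provided it satisfies the second assumption.

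On $N$, exponentials and parallel transport refer to $\nabla$. Choose $r_0\in(0,1]$ so that, on both manifolds, each $\exp_x$ is a chart on the ball of radius $r_0$, with uniform bounds on all derivatives and with $|v|/2\le d(x,\exp_xv)\le2|v|$. Its inverse $\log_x$ is extended by $0$ outside the chart. Define

$$R(x,x')\equiv1+\gamma^{-1}\min\{1,d(x,x')\}. \tag{4}$$

The parameter $\gamma$ is always sufficiently small. Constants $C$, $b$ and $\rho\in(0,1)$ may change from line to line, but do not depend on $\gamma$, on time, on base points, or on observations. A family of random variables has **bounded moments** if it is bounded in $L^s$ for each $s<\infty$. The symbol $O(\gamma^\infty)$ means $O(\gamma^j)$ for every $j$.

## 2.2 Two Local Maps

For small $v,w\in T_xN$, let $\Theta_x(v,w)$ be the vector $\log_{\exp_xv}(\exp_xw)$, transported back to $x$ along $t\mapsto\exp_xtv$. Christoffel symbols vanish at the centre of a normal chart, so

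$$\Theta_x(v,w)=w-v+O\big((|v|+|w|)^3\big). \tag{5}$$

The same definition applies on $M$. With $y\equiv\psi(x)$, put

$$\mathcal V_x(w,z)\equiv\Theta_y\big(\log_y\psi(\exp_xw),z\big)=z-D\psi(x)w-\tfrac12\nabla d\psi(w\otimes w)+O\big((|w|+|z|)^3\big). \tag{6}$$

Here $\nabla d\psi$ is the second fundamental form, that is, the second derivative in normal charts. Both maps have uniformly bounded derivatives of each order on balls of a fixed radius.

## 2.3 Construction

Let $\phi_t$ be the flow of $\xi$. For $x\in N$ write $x(t)\equiv\phi_t(x)$, $\bar x\equiv x(\delta)$, $\tau_t^{t'}\equiv D\phi_{t'-t}(x(t))$, and

$$A\equiv\tau_0^\delta,\qquad Q\equiv\int_0^\delta\tau_t^\delta\,\alpha(x(t))\,(\tau_t^\delta)^Tdt,\qquad J\equiv D\psi(\bar x). \tag{7}$$

Identify the inverse metric of $M$ with $I$. For a covariance tensor $P$ at $x$, set

$$\begin{gathered}\Xi\equiv APA^T+Q,\qquad S\equiv J\Xi J^T+I,\qquad G\equiv\Xi J^TS^{-1},\\ P'\equiv(I-GJ)\Xi,\qquad\Phi\equiv(I-GJ)A.\end{gathered}\tag{8}$$

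Note that $G=P'J^T$. A subscript $n$ on these objects means that they are computed from $(x_{n-1},P_{n-1})$.

Fix a small $\varepsilon_0<r_0$. Let $Z_n\equiv\gamma^{-1}\log_{\psi(\bar x_n)}Y_n$, except that this vector is replaced by $0$ if $\gamma|Z_n|>\varepsilon_0$ or $\gamma|G_nZ_n|>\varepsilon_0$. We call this test the **gate**. The **base filter** and its rescaled error are

$$x_n\equiv\exp_{\bar x_n}(\gamma G_nZ_n),\qquad P_n\equiv(I-G_nJ_n)\Xi_n,\qquad U_n\equiv\gamma^{-1}\log_{x_n}X_n. \tag{9}$$

We always identify $T_{x_n}N$ with $T_{\bar x_n}N$ by parallel transport along the geodesic in (9). Thus the transport is absorbed into $A_{n+1}$, and norms change by a factor $1+O(\varepsilon_0)$. Write $R_n\equiv R(x_n,X_n)$, so that $|U_n|\le2R_n$.

## 2.4 Detectability and Stabilizability

Along the orbit of a point $x$, let $(A_j,Q_j,J_j)$ be given by (7) at $\phi_{(j-1)\delta}(x)$. Put $A_{j,i}\equiv A_j\cdots A_{i+1}$.

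**(H1)** There are $\ell$ and $C_0$ such that, for all $x$, all vectors $v$ and all covectors $\theta$,

$$|A_{\ell,0}v|^2\le\tfrac14|v|^2+C_0\sum_{j=1}^\ell|J_jA_{j,0}v|^2, \tag{10}$$

$$|A_{\ell,0}^T\theta|^2\le\tfrac14|\theta|^2+C_0\sum_{j=1}^\ell|Q_j^{1/2}A_{\ell,j}^T\theta|^2. \tag{11}$$

**(H2)** For each $\varepsilon>0$ there are $\ell'$ and $\varepsilon'>0$ such that, if $d(\psi\phi_{j\delta}x,\psi\phi_{j\delta}x')\le\varepsilon'$ for $1\le j\le\ell'$, then $d(\phi_{\ell'\delta}x,\phi_{\ell'\delta}x')\le\varepsilon$.

Hypothesis (H1) is uniform detectability and stabilizability of the linearized system. It permits directions which are unobserved, or which receive no noise, provided the flow contracts them. Hypothesis (H2) is global detectability. By compactness, both hold if $N$ is compact, $\alpha$ is nondegenerate, and $x\mapsto(\psi\phi_{j\delta}x)_{1\le j\le\ell}$ is an embedding for some $\ell$.

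## 2.5 Lemma

*Assume (H1), and let $\varepsilon_0$ be small enough. Let $(A_n,Q_n,J_n)$ be produced by the base filter from any observations. Let $P_n$, $n\ge n_0$, be any solution of the covariance recursion with these coefficients, and put $\Phi_{n,i}\equiv\Phi_n\cdots\Phi_{i+1}$. Then*

$$|P_n|\le C,\qquad|\Phi_{n,i}|\le C\rho^{n-i},\qquad n_0\le i\le n. \tag{12}$$

*The constants depend on the solution only through a bound for $|P_{n_0}|$.*

**Proof: Step I.** Because of the gate, any $\ell$ consecutive steps stay within $C\varepsilon_0$ of an orbit. Their coefficients differ by $O(\varepsilon_0)$ from those of that orbit. Hence every block of length $\ell$ satisfies (10) and (11) with $\frac13$ in place of $\frac14$.

Index such a block by $1,\dots,\ell$. By (10), $A_{\ell,0}v$ is the image of $(3^{-1/2}v,(C_0^{1/2}J_jA_{j,0}v)_j)$ under a linear contraction. Therefore

$$A_{\ell,0}=F_0+\sum_jF_jJ_jA_{j,0},\qquad|F_0|^2\le\tfrac13,\quad|F_j|^2\le C_0.$$

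Consider the linear Gaussian model with these coefficients held fixed, with states $w_j$ and observations $y_j$. The error $w_\ell-\sum F_jy_j$ equals $F_0w_0$ plus independent noise of bounded covariance. Optimality of the Kalman filter gives $|P_\ell|\le\frac13|P_0|+C$. Thus $P_n$, $G_n$ and $\Phi_n$ are bounded.

**Step II.** Fix $\theta_n$, and set $\theta_{j-1}\equiv\Phi_j^T\theta_j$. The identity

$$P_j=\Phi_jP_{j-1}\Phi_j^T+(I-G_jJ_j)Q_j(I-G_jJ_j)^T+G_jG_j^T$$

shows that the numbers $d_j\equiv|Q_j^{1/2}(I-G_jJ_j)^T\theta_j|^2+|G_j^T\theta_j|^2$ have sum at most $C|\theta_n|^2$.

Let $d^{(i)}$ be their sum over the block $i-\ell<j\le i$. Since $\theta_{j-1}=A_j^T(\theta_j-J_j^TG_j^T\theta_j)$, we have

$$|\theta_j-A_{i,j}^T\theta_i|^2\le Cd^{(i)}\quad(i-\ell\le j\le i),\qquad|Q_j^{1/2}A_{i,j}^T\theta_i|^2\le Cd^{(i)}\quad(i-\ell<j\le i).$$

Now (11) gives $|\theta_{i-\ell}|^2\le\frac12|\theta_i|^2+Cd^{(i)}$. Summing over $i$ yields $\sum_{j=n_0}^n|\theta_j|^2\le C|\theta_n|^2$.

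The same bound holds with any $i\le n$ in place of $n$. So the partial sums $s_i\equiv\sum_{j\le i}|\theta_j|^2$ satisfy $s_i\le C(s_i-s_{i-1})$, that is, $s_{i-1}\le(1-1/C)s_i$. This proves (12). ◊

On a fixed finite range of $n$, (12) holds trivially without (H1).

# 3 Intrinsic Expansion of a Single Step

In Sections 3 and 4 we fix $(x,P)=(x_{n-1},P_{n-1})$, with $|P|\le C$, and usually omit the index $n$.

## 3.1 Notation

For a function on a tangent space, let

$$\|f\|_{r,m}\equiv\max_{0\le i\le r}\ \sup_u\frac{|D^if(u)|}{(1+|u|)^m}.$$

The **weight** of a monomial times a partial derivative is the degree of the monomial plus the order of the derivative. The weight of a sum of such terms is the largest of their weights. We write $\mathcal N_S$ for the $N(0,S)$ density, and $\mathcal N\equiv\mathcal N_I$. Put

$$\mathcal PF(u)\equiv E\,F(Au+\eta),\qquad\eta\sim N(0,Q).$$

Let $\mathcal F_n$ be generated by the state and the observations up to time $n\delta$. The size of the noise in step $n$ is $\omega_n\equiv|V_n|+R(\phi_\delta(X_{n-1}),X_n)$.

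## 3.2 Lemma (Prediction)

*There are differential operators $D_0=I,D_1,\dots$ with polynomial coefficients, bounded uniformly in $x$, such that $D_j$ has weight at most $3j$ and the following holds. If $X(0)=x'$, $u\equiv\gamma^{-1}\log_xx'$, and $\|F\|_{3K+2,m}\le1$, then*

$$E\,F\big(\gamma^{-1}\log_{\bar x}X(\delta)\big)=\sum_{j=0}^K\gamma^jD_j\mathcal PF(u)+O\big(\gamma^{K+1}R(x,x')^b\big). \tag{13}$$

*Moreover*

$$\Pr(\omega_n>t\,|\,\mathcal F_{n-1})\le Ce^{-t^2/C}. \tag{14}$$

Here and below, a bound on a polynomial means a bound on its coefficients.

**Proof: Step I.** If $R(x,x')>\gamma^{-1/8}$, then (13) is trivial for large $b$, since every term is bounded by a power of $1/\gamma$. Assume the contrary.

Use the moving chart $v=\log_{x(t)}(\cdot)$, with a parallel frame. Until it leaves the ball of radius $r_0/2$, the process has generator

$$\xi(t,v)\cdot\partial+\tfrac12\gamma^2\{\alpha(t,v)\cdot\partial^2-\zeta(t,v)\cdot\partial\},\qquad\xi(t,0)=\zeta(t,0)=0.$$

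Here $\zeta$ is the contraction of $\alpha$ with the Christoffel symbols. Cut off the vector fields outside that ball. The rescaled process $w=v/\gamma$ then has generator

$$L^\gamma=\gamma^{-1}\xi(t,\gamma w)\cdot\partial+\tfrac12\alpha(t,\gamma w)\cdot\partial^2-\tfrac12\gamma\,\zeta(t,\gamma w)\cdot\partial.$$

By Gronwall's inequality, $\sup_t|w(t)|\le C(1+|u|+\sup_t|\mu(t)|)$, where $\mu$ is a continuous martingale with bounded quadratic variation. The exponential martingale inequality, with $u=0$, gives (14). It also shows that the cutoff changes (13) only by a term of the size of the remainder.

**Step II.** Taylor's theorem gives $L^\gamma=\sum_{j\le K}\gamma^jL_j(t)$, up to a second-order operator with coefficients $O(\gamma^{K+1}(1+|w|)^{K+2})$. The operator $L_j$ has weight at most $j+2$.

The flow of $\xi(t,v)$ is $\phi$ read in normal charts. Hence, with $H\equiv\partial_t|_{t=0}\nabla d\phi_t$ and all tensors evaluated at $x(t)$,

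$$L_0=\nabla_w\xi\cdot\partial+\tfrac12\alpha\cdot\partial^2,\qquad L_1=\tfrac12H(w\otimes w)\cdot\partial+\tfrac12\nabla_w\alpha\cdot\partial^2. \tag{15}$$

The propagator of $L_0$ is $\mathcal P_{t,t'}F(w)=E\,F(\tau w+\eta')$, where $\tau=\tau_t^{t'}$ and $\eta'$ is centred Normal, with covariance $Q'$ say. It satisfies

$$\mathcal P_{t,t'}\,\partial=\tau^{-T}\partial\,\mathcal P_{t,t'},\qquad\mathcal P_{t,t'}\,w=(\tau w+Q'\tau^{-T}\partial)\,\mathcal P_{t,t'}.$$

Thus a differential operator can be moved to the left of $\mathcal P_{t,t'}$ without increasing its weight. Define

$$F_0(t)\equiv\mathcal P_{t,\delta}F,\qquad F_j(t)\equiv\sum_{i=1}^j\int_t^\delta\mathcal P_{t,t'}L_i(t')F_{j-i}(t')\,dt'.$$

By induction, $F_j(t)=D_j(t)\mathcal P_{t,\delta}F$, with $D_j(t)$ of weight at most $3j$. By construction,

$$(\partial_t+L^\gamma)\sum_{j\le K}\gamma^jF_j=O\big(\gamma^{K+1}(1+|w|)^b\big).$$

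Itô's formula and the bounds of Step I give (13), with $D_j\equiv D_j(0)$. ◊

## 3.3 Construction

For an auxiliary parameter $\varepsilon$, define

$$\begin{gathered}v^\varepsilon(w,z)\equiv\varepsilon^{-1}\mathcal V_{\bar x}(\varepsilon w,\varepsilon z),\qquad\Lambda^\varepsilon\equiv\mathcal N(v^\varepsilon)\,|\det\partial_zv^\varepsilon|,\\ u^\varepsilon(w,z)\equiv\varepsilon^{-1}\Theta_{\bar x}(\varepsilon Gz,\varepsilon w).\end{gathered}\tag{16}$$

At $\varepsilon=\gamma$, $\Lambda^\varepsilon$ is the local likelihood of the innovation, and $u^\varepsilon$ is the error after recentring. Write the Taylor series at $\varepsilon=0$ as

$$\Lambda^\varepsilon f(u^\varepsilon)\sim\sum_j\varepsilon^jB_z^jf(w),\qquad B_z^jf(w)=\mathcal N(z-Jw)\sum_a q_{j,a}(w,z)\,\partial^af(w-Gz). \tag{17}$$

The coefficient of $\varepsilon^j$ has degree at most $j+2$ in $\log\Lambda^\varepsilon$, and at most $j+1$ in $u^\varepsilon$. Hence the $q_{j,a}$ are bounded polynomials with $\deg q_{j,a}+|a|\le3j$.

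Set $\mathcal K_z^j\equiv\sum_{i=0}^jD_{j-i}\mathcal PB_z^i$. Differentiating under the expectation shows that $\mathcal K_z^jf(u)$ is a finite sum of terms

$$E\big[q(u,w,z)\,\mathcal N(z-Jw)\,\partial^af(w-Gz)\big],\qquad w=Au+\eta,\quad\deg q+|a|\le3j, \tag{18}$$

with bounded polynomials $q$. If $f(u,y)$ also depends measurably on the new observation $y\in M$, define

$$\mathcal K^jf\equiv\int\mathcal K_z^j\big[f(\cdot,\exp_{\psi(\bar x)}\gamma z)\big]\,dz.$$

No smoothness in $y$ is required.

## 3.4 Proposition

*Let $Z(y)$ be the gated innovation produced by $y$. Suppose that $r\ge6K+2$ and $\|f(\cdot,y)\|_{r,m}\le(1+|Z(y)|)^m$ for every $y$. Then*

$$E[f(U_n,Y_n)|\mathcal F_{n-1}]=\sum_{j=0}^K\gamma^j\mathcal K^jf(U_{n-1})+O\big(\gamma^{K+1}R_{n-1}^b\big), \tag{19}$$

$$\|\mathcal K^jf\|_{r-3j,\,2m+3j}\le C,\qquad j\le K. \tag{20}$$

**Proof: Step I.** We have $|Z(\exp\gamma z)|\le|z|$. Differentiate (18) in $u$, and then substitute $z=Jw+v$ in the integral. Derivatives of $\mathcal N$ produce polynomials in $v$ alone, while $|w|+|z|\le C(|u|+|\eta|+|v|)$. This proves (20). The same argument gives the same bound for

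$$F^j(w)\equiv\int B_z^j[f(\cdot,\exp\gamma z)](w)\,dz.$$

**Step II.** Put $w\equiv\gamma^{-1}\log_{\bar x}X_n$ and $\bar R\equiv R(\bar x,X_n)$. We claim that

$$E[f(U_n,Y_n)|\mathcal F_{n-1},X_n]=\sum_{j\le K}\gamma^jF^j(w)+O(\gamma^{K+1}\bar R^b).$$

As before, we may assume $\bar R\le\gamma^{-1/8}$. At a cost $O(\gamma^\infty)$, we may then restrict the left side to the event where $\gamma|V_n|<r_0$ and $Y_n=\exp\gamma z$ with $|z|\le\gamma^{-1/4}$. At the same cost, we restrict the integrals on the right to $|z|\le\gamma^{-1/4}$.

Such $z$ pass the gate. A change of variables turns the left side into

$$\int_{|z|\le\gamma^{-1/4}}\Lambda^\gamma(w,z)\,f\big(u^\gamma(w,z),\exp\gamma z\big)\,dz.$$

For $0\le\varepsilon\le\gamma$, on this region,

$$\big||v^\varepsilon|^2-|z-Jw|^2\big|\le C\gamma(|w|+|z|)^3\le C.$$

Keep the second argument of $f$ fixed. The first $K+1$ derivatives of $\Lambda^\varepsilon f(u^\varepsilon,\exp\gamma z)$ in $\varepsilon$ are then bounded by $C(1+|w|+|z|)^b\mathcal N(z-Jw)$. Taylor's theorem proves the claim.

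Finally apply Lemma 3.2 to each $F^j$. Since $\bar R\le C(R_{n-1}+\omega_n)$, (14) controls the remainder, and (19) follows. ◊

# 4 A Recursion for the Non-Gaussian Corrections

## 4.1 Lemma

*For each polynomial $c$ on $T_x^*N$ there is a unique polynomial $\mathcal M_z^jc$ on $T^*_{\bar x}N$ such that, for all test functions $f$,*

$$g_P\big(c(\partial)\mathcal K_z^jf\big)=\mathcal N_S(z)\,g_{P'}\big((\mathcal M_z^jc)(\partial)f\big). \tag{21}$$

*It is a polynomial in $(\theta,z)$ of degree at most $\deg c+3j$. On polynomials of a given degree, the linear map $c\mapsto\mathcal M^jc$ is uniformly bounded. Moreover*

$$\mathcal M_z^0c(\theta)=c(\partial_h)\big|_{h=0}\exp\big\{\theta\cdot\Phi h+z\cdot S^{-1}JAh-\tfrac12JAh\cdot S^{-1}JAh\big\}. \tag{22}$$

**Proof:** The function $c(\partial)\mathcal K_z^jf$ is a sum of terms (18), of weight at most $\deg c+3j$. Let $u\sim N(0,P)$, $\eta\sim N(0,Q)$ and $V\sim N(0,I)$ be independent. Put $w=Au+\eta$, $Z=Jw+V$, and $u'=w-GZ$. The average of (18) over $u$ is

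$$\mathcal N_S(z)\,E\big[q(u,u'+Gz,z)\,\partial^af(u')\,\big|\,Z=z\big].$$

Given $Z=z$, the pair $(u,u')$ is Normal. Its mean is linear in $z$, its covariance is bounded and independent of $z$, and $u'\sim N(0,P')$.

Centre the variables, and repeatedly apply the identity $E[\chi_iF(\chi)]=\sum_l\operatorname{Cov}(\chi_i,\chi_l)E[\partial_lF(\chi)]$ for a centred Normal vector $\chi$. This removes the random polynomial factors without increasing the weight, and without inverting a covariance. We obtain (21) with the stated bounds. Taking $f(u)=e^{i\theta\cdot u}$ proves uniqueness.

For (22), replace $N(0,P)$ by $N(h,P)$. The average of $\mathcal K_z^0f$ becomes $\mathcal N_S(z-JAh)\,g_{P'}f(\cdot+\Phi h)$. Apply $c(\partial_h)$ at $h=0$. ◊

## 4.2 Definition (The Filter of Order $k$)

Put $c_{n,0}\equiv1$. Alongside (9), compute for $j=1,\dots,k$ in turn

$$\tilde c_j\equiv\sum_{i=0}^j\mathcal M_{Z_n}^{j-i}c_{n-1,i},\qquad c_{n,j}\equiv\tilde c_j-\sum_{i=1}^j\tilde c_i(0)\,c_{n,j-i}. \tag{23}$$

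The output is the linear functional

$$\pi_n^kf\equiv\sum_{j=0}^k\gamma^jg_{P_n}\big(c_{n,j}(\partial)f\big). \tag{24}$$

With $\tilde c_0\equiv\mathcal M_z^01=1$, the second formula in (23) divides the formal series $\sum\gamma^j\tilde c_j(\theta)$ by its value at $\theta=0$. Hence the properties $\deg c_{n,j}\le3j$ and $c_{n,j}(0)=0$, for $j\ge1$, are preserved. We always start with coefficients which have these properties, so $\pi_n^k1=1$. Like other Edgeworth expansions, $\pi_n^k$ need not be positive.

The number of stored quantities depends only on $k$ and $\dim N$. The coefficient $c_{n,j}$ does not depend on $k\ge j$. All operations are coordinate-free, and the reference metric enters (9) and (23) only through the gate.

## 4.3 Proposition (The First Correction)

*Let $\Xi(t)$ be defined like $\Xi$, with $t$ in place of $\delta$. Put $\theta_t\equiv(\tau_t^\delta)^T\theta$, $\mu_t\equiv\Xi(t)\theta_t$, and*

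$$\bar c(\theta)\equiv c_{n-1,1}(A^T\theta)+\frac12\int_0^\delta\Big\{\theta_t\cdot H\big(\Xi(t)+\mu_t\otimes\mu_t\big)+(\nabla_{\mu_t}\alpha)(\theta_t,\theta_t)\Big\}dt. \tag{25}$$

*Put $\nu\equiv S^{-1}Z_n-G^T\theta$, $\mu\equiv GZ_n+P'\theta$, $\vartheta\equiv\theta+J^T\nu$, and $\mathcal I\equiv J^TS^{-1}J$. Then $c_{n,1}=\tilde c_1-\tilde c_1(0)$, where*

$$\tilde c_1(\theta)=\bar c(\vartheta)-\tfrac12\operatorname{tr}\big(\mathcal I\,D^2\bar c(\vartheta)\big)+\tfrac12\nu\cdot\nabla d\psi(\mu\otimes\mu+P')-\operatorname{tr}\big(G\,\nabla d\psi(\mu\otimes\cdot)\big). \tag{26}$$

**Proof:** We identify the polynomials by testing on exponentials. Tilting $N(0,\Xi(t))$ by $e^{\theta_t\cdot w}$ moves its mean to $\mu_t$. So (15) and the formula for $F_1$ give

$$g_P\big((c_{n-1,1}(\partial)+D_1)\mathcal PF\big)=g_\Xi\big(\bar c(\partial)F\big).$$

Apply (22), with $(P,A,Q)$ replaced by $(\Xi,I,0)$, to the cubic $\bar c$. The result is the first two terms of (26).

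By (5) and (6),

$$B_z^1f(w)=\tfrac12\,(z-Jw)\cdot\nabla d\psi(w\otimes w)\;\mathcal N(z-Jw)\,f(w-Gz).$$

After conditioning on $z=Z_n$ and tilting by $e^{\theta\cdot(w-Gz)}$, we have $w\sim N(\mu,P')$. Since $z-J\mu=\nu$ and $P'J^T=G$, the mean of the polynomial factor is the sum of the last two terms of (26). ◊

Write $c_{n,1}(\theta)=\kappa_1(\theta)+\frac12\kappa_2(\theta,\theta)+\frac16\kappa_3(\theta,\theta,\theta)$ with symmetric tensors $\kappa_i$, and define $\bar\kappa_i$ from $\bar c$ likewise. With $z=Z_n$ and $\lambda\equiv J^TS^{-1}z$, differentiation of (26) gives

$$\kappa_1=(I-GJ)\big\{\bar\kappa_1+\bar\kappa_2\lambda+\tfrac12\bar\kappa_3(\lambda\otimes\lambda-\mathcal I)\big\}-\tfrac12G\,\nabla d\psi(Gz\otimes Gz+P')+P'\chi, \tag{27}$$

where $\chi$ is the covector $v\mapsto S^{-1}z\cdot\nabla d\psi(Gz\otimes v)-\operatorname{tr}(G\,\nabla d\psi(v\otimes\cdot))$.

# 5 Estimates Uniform in Time

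In this section the recursion (9), (23) runs on an interval $[n_0,n_1]$, from a $\mathcal Y_{n_0}$-measurable state with $|P_{n_0}|\le C$. We assume the conclusion of Lemma 2.5 on that interval. Fix an order $K$, and write $c_n\equiv(c_{n,1},\dots,c_{n,K})$.

## 5.1 Lemma (Tracking)

*There are $\varepsilon_1\in(0,1)$, $C_1\ge1$ and $\rho$ such that, if $\gamma R_{n_0}\le\varepsilon_1$ and $\gamma\omega_j\le\varepsilon_1$ for $n_0<j\le n$, then*

$$R_n\le C_1\Big(\rho^{n-n_0}R_{n_0}+\sum_{j=n_0+1}^n\rho^{n-j}\omega_j\Big). \tag{28}$$

*Without these conditions,*

$$|Z_n|\le C(R_{n-1}+\omega_n). \tag{29}$$

**Proof:** The bound (29) follows from the gate and the Lipschitz property of $\phi_\delta$ and $\psi$.

As long as $\gamma(R_{j-1}+\omega_j)$ is below a small constant $\varepsilon$, the observation passes the gate and $X_j$ lies in the chart at $x_j$. Taylor's theorem then gives

$$U_j=\Phi_jU_{j-1}+O(\omega_j+\gamma|U_{j-1}|^2).$$

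Let $\rho_0$ be the rate in (12). Up to the first violation of the smallness condition,

$$|U_n|\le s_n\equiv C\rho_0^{n-n_0}|U_{n_0}|+C\sum_j\rho_0^{n-j}(\omega_j+\varepsilon|U_{j-1}|).$$

Hence $s_n\le(\rho_0+C\varepsilon)s_{n-1}+C\omega_n$. Choose $\varepsilon$ so that $\rho\equiv\rho_0+C\varepsilon<1$. This gives (28), and so $\gamma R_n\le C\varepsilon_1$. For $\varepsilon_1$ small enough, no violation occurs. ◊

## 5.2 Lemma (Size of the Coefficients)

*Suppose that $|c_{n_0}|$ is bounded by a fixed power of $1/\gamma$. Then $|c_n|\le\gamma^{-b}$ on $[n_0,n_1]$.*

*If also the $Z_n$ have bounded moments on $(n_0,n_1]$, then so do the $c_n$ for $n_0+C\log(1/\gamma)\le n\le n_1$. The delay is unnecessary if $c_{n_0}$ has bounded moments.*

**Proof:** Order the homogeneous components of the $c_{n,j}$ first by increasing $j$, and then by decreasing degree. There are finitely many, all of positive degree. By (22) and (23), each component $h_n$ satisfies

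$$h_n=h_{n-1}\circ\Phi_n^T+q_n,$$

where $q_n$ is a bounded polynomial in $Z_n$ and in the *earlier* components at time $n-1$. By (12), for $n_0\le i\le n$,

$$|h_n|\le C\rho^{n-i}|h_i|+C\sum_{j=i+1}^n\rho^{n-j}|q_j|.$$

Since $|Z_n|\le1/\gamma$, induction over the components gives the first assertion. The same induction, with Hölder's and Minkowski's inequalities, gives the others. In the delayed version, each component needs a further $O(\log(1/\gamma))$ steps for $\rho^{n-i}\gamma^{-b}$ to fall below $1$. ◊

## 5.3 Lemma (Forgetting in the Linear Model)

A **test function at time $n$** is a measurable function $f(u;y_1,\dots,y_n)$, where $u$ is tangent at the base point determined by $y_1,\dots,y_n$. Its norm is the supremum of $\|f(\cdot;y)\|_{r,m}$ over all histories $y$. Define a test function at time $n-1$ by

$$T_nf\equiv\mathcal K^0(f-g_{P_n}f).$$

*For $r\ge2$ and $n_0\le j\le n\le n_1$,*

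$$\|T_{j+1}\cdots T_nf\|_{r,m+1}\le C\rho^{n-j}\|f\|_{r,m}. \tag{30}$$

**Proof: Step I.** Let $j<n$ and $\|f\|_{r,m}\le1$, and fix $y_1,\dots,y_j$. Starting from $u_j=u$, generate

$$w_i=A_iu_{i-1}+\eta_i,\qquad z_i=J_iw_i+V_i',\qquad u_i=w_i-G_iz_i,\qquad y_i=\exp_{\psi(\bar x_i)}\gamma z_i.$$

Given the past, $\eta_i\sim N(0,Q_i)$ and $V_i'\sim N(0,I)$ are independent. The coefficients are those of the base filter driven by the $y_i$. Thus the coefficients of step $i$ are functions of $z_{j+1},\dots,z_{i-1}$, and (12) holds on every path.

One step of this model has transition operator $\mathcal K^0$. By (21) with $c=1$, we have $g_{P_{i-1}}(T_iF)=0$ for every $F$. So the intermediate centrings have no effect, and

$$T_{j+1}\cdots T_nf(u)=E_u[f(u_n;y)-g_{P_n}f(\cdot;y)].$$

**Step II.** Mark with $\circ$ the quantities (8) obtained from the same $(A_i,Q_i,J_i)$, but started from $P_j^\circ=0$. Kalman's formulas apply step by step, because the coefficients depend only on earlier $z$'s. They show that, given $z_{j+1},\dots,z_i$, the law of $u_i$ is $N(a_i,P_i^\circ)$, where $a_j=u$ and

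$$a_i=\Phi_i^\circ a_{i-1}+(G_i^\circ-G_i)z_i=\Phi_ia_{i-1}+(G_i^\circ-G_i)\nu_i,\qquad\nu_i\equiv z_i-J_iA_ia_{i-1}. \tag{31}$$

The joint density of the $z_i$ is $\prod_i\mathcal N_{S_i^\circ}(\nu_i)$, and the $(S_i^\circ)^{-1/2}\nu_i$ are independent standard Normal vectors.

From (8), $P_i-P_i^\circ=\Phi_i(P_{i-1}-P_{i-1}^\circ)(\Phi_i^\circ)^T$. Applying (12) to both solutions, and using $G_i=P_iJ_i^T$, we get

$$|P_i-P_i^\circ|+|G_i-G_i^\circ|\le C\rho^{2(i-j)}.$$

The second form of (31) now gives

$$|a_n|\le C\rho^{n-j}(|u|+\Omega),\qquad\Omega\equiv\sum_{i=j+1}^n\rho^{i-j}|\nu_i|.$$

Every exponential moment of $\Omega$ is bounded, uniformly in $u$, $j$ and $n$.

**Step III.** Replace $u$ by $u+h$ while keeping the $z_i$ fixed. The coefficients do not change. By the first form of (31), $a_i$ changes by $\Phi_{i,j}^\circ h$. The density of the $z_i$ is therefore multiplied by $\exp(\lambda\cdot h-\frac12h\cdot\Sigma h)$, where $|\lambda|\le C\Omega$ and $|\Sigma|\le C$. Consequently

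$$T_{j+1}\cdots T_nf(u+h)=E_u\Big[e^{\lambda\cdot h-h\cdot\Sigma h/2}\big\{g_{P_n^\circ}f(\cdot+a_n+\Phi_{n,j}^\circ h)-g_{P_n}f\big\}\Big].$$

Differentiate up to $r$ times at $h=0$. Any derivative of the expression in braces contains a factor $\Phi_{n,j}^\circ$, and is at most $C\rho^{n-j}(1+|a_n|)^m$. The undifferentiated expression is at most

$$C(|a_n|+|P_n-P_n^\circ|)(1+|a_n|)^m,$$

as one sees by interpolating the mean and covariance linearly. Step II now gives (30). ◊

## 5.4 Proposition

For $r\ge3K$, define

$$e_n(f)\equiv E[f(U_n)|\mathcal Y_n]-\pi_n^Kf,\qquad\mathcal E_n(r,m)\equiv\sup_{\|f\|_{r,m}\le1}|e_n(f)|,$$

using a regular conditional distribution.

*Suppose that $R_n$ and $c_n$ have bounded moments on $[n_0,n_1]$. Then for each $m$ there are $r$, $C$ and $\rho$ such that*

$$E\,\mathcal E_n(r,m)\le C(\gamma^{K+1}+\rho^{n-n_0}),\qquad n_0\le n\le n_1. \tag{32}$$

*The term $\rho^{n-n_0}$ may be omitted if, for each $m$, there is an $r$ with $E\,\mathcal E_{n_0}(r,m)=O(\gamma^{K+1})$.*

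**Proof:** The hypotheses imply that $\mathcal E_n(r,m)$ has bounded moments.

**Step I.** Let $f$ be a test function at time $n$ with $\|f\|_{r,m}\le1$ and $r\ge6K+2$. Put

$$\tilde f\equiv f-\pi_n^Kf,\qquad\mathcal K\equiv\sum_{j\le K}\gamma^j\mathcal K^j.$$

By (23), $c_n$ is a bounded polynomial in $(c_{n-1},Z_n)$, of some degree $b_K$ depending only on $K$. With $\Gamma_n\equiv(1+|c_n|)^{b_K}$, we have

$$|\pi_n^Kf-g_{P_n}f|\le C\gamma\,\Gamma_{n-1}(1+|Z_n|)^{b_K}.$$

So Proposition 3.4 applies to $\tilde f/(C\Gamma_{n-1})$, with growth index $\max(m,b_K)$. It yields

$$E\,e_n(f)=E\,\tilde f(U_n)=E\,e_{n-1}(\mathcal K\tilde f)+E\,\pi_{n-1}^K(\mathcal K\tilde f)+O(\gamma^{K+1}).$$

By (21),

$$\pi_{n-1}^K(\mathcal K\tilde f)=\int\mathcal N_S(z)\,g_{P'}\Big(\sum_{i,j\le K}\gamma^{i+j}(\mathcal M_z^jc_{n-1,i})(\partial)\,\tilde f(\cdot,\exp\gamma z)\Big)dz.$$

If $z$ passes the gate, (23) shows that the double sum agrees, through order $\gamma^K$, with

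$$\Big(\sum_{j\le K}\gamma^j\tilde c_j(0)\Big)\Big(\sum_{j\le K}\gamma^jc_{n,j}\Big).$$

This product contributes zero, because $\pi_n^K\tilde f=0$. The terms of higher order are bounded by $\gamma^{K+1}$ times a polynomial in $|c_{n-1}|$ and $|z|$. Any $z$ which fails the gate has $|z|\ge1/(C\gamma)$, where $\mathcal N_S$ has exponentially small mass. Therefore $E\,\pi_{n-1}^K(\mathcal K\tilde f)=O(\gamma^{K+1})$.

By (20), $\mathcal K\tilde f=T_nf+\gamma h$, with $\|h\|_{r-3K,m'}\le C\Gamma_{n-1}$ for each history. Here $m'\equiv2\max(m,b_K)+3K$ *does not depend on $r$*. We conclude that

$$\big|E\,e_n(f)-E\,e_{n-1}(T_nf)\big|\le C\gamma\,E\big[\Gamma_{n-1}\mathcal E_{n-1}(r-3K,m')\big]+C\gamma^{K+1}. \tag{33}$$

**Step II.** Apply (33) to $f$, $T_nf$, $T_{n-1}T_nf$, and so on, with $m+1$ in place of $m$. Sum the results using (30).

In a measurable frame, the supremum defining $\mathcal E_n$ can be taken over a countable family which is dense for locally uniform $C^r$ convergence. So we may choose a nearly maximizing $f$ as a measurable function of the observations. This gives

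$$\begin{aligned}E\,\mathcal E_n(r,m)\le{}&C\rho^{n-n_0}E\,\mathcal E_{n_0}(r,m+1)+C\gamma^{K+1}\\&+C\gamma\sum_{j=n_0}^{n-1}\rho^{n-j}E\big[\Gamma_j\mathcal E_j(r-3K,m'')\big],\end{aligned}\tag{34}$$

where $m''$ depends only on $m$ and $K$.

**Step III.** Let $\iota=0$ if the additional initial assumption holds, and $\iota=1$ otherwise. Call $\lambda\in[0,K+1]$ *attained* if, for each $m$, there are $r$, $C$ and $\rho$ with

$$E\,\mathcal E_n(r,m)\le C(\gamma^\lambda+\iota\rho^{n-n_0})\quad\text{on }[n_0,n_1].$$

Certainly $0$ is attained. Suppose that $\lambda$ is attained, and put $t\equiv1/(2K+2)$. By Hölder's inequality,

$$E[\Gamma_j\mathcal E_j]\le(E\,\mathcal E_j)^{1-t}\big(E[\Gamma_j^{1/t}\mathcal E_j]\big)^t\le C(E\,\mathcal E_j)^{1-t}.$$

Given $m$, take $r$ so large that the bound with exponent $\lambda$ applies to $(r-3K,m'')$. When $\iota=0$, take it large enough for the initial assumption too.

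Substitute into (34). The convolution of two geometrically decaying sequences decays geometrically, and $1+\lambda(1-t)\ge\lambda+\frac12$. Hence $\min(\lambda+\frac12,K+1)$ is attained. After $2K+2$ repetitions we reach $K+1$. ◊

# 6 Intrinsic Estimation of a Diffusion Using Many Observations

## 6.1 Initial Conditions

Fix $x_0$, $P_0$, and polynomials $c_{0,j}$, $j\ge1$, with $\deg c_{0,j}\le3j$ and $c_{0,j}(0)=0$. We call the law of $X_0$, which depends on $\gamma$, **prepared** if $R_0$ has bounded moments and, for all $K$ and $m$, there is an $r$ with

$$|E\,f(U_0)-\pi_0^Kf|\le C\gamma^{K+1}\|f\|_{r,m}. \tag{35}$$

For a prepared law, the filter is started from these data. The basic example is $X_0=\exp_{x_0}(\gamma\chi)$ on the event $\gamma|\chi|<r_0$, with $\chi\sim N(0,P_0)$. Here $c_{0,j}=0$ for $j\ge1$.

## 6.2 Resets

Assume (H1) and (H2). Take $\varepsilon_1$ and $C_1$ from Lemma 5.1, and put $\varepsilon_2\equiv\varepsilon_1/(24C_1)$. Let $\ell'$ and $\varepsilon'$ correspond to $\varepsilon_2$ in (H2).

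At each time $n\ge\ell'$, choose measurably a point $x$, if one exists, such that

$$d(\psi\phi_{j\delta}x,Y_{n-\ell'+j})<\varepsilon'/2,\qquad1\le j\le\ell'.$$

The set of such points is open, so one may take the first in a fixed dense sequence. Put $\check x_n\equiv\phi_{\ell'\delta}(x)$.

If $d(x_n,\check x_n)>\varepsilon_1/2$, **reset** the filter: replace $x_n$ by $\check x_n$, and set $P_n$ and all $c_{n,j}$, $j\ge1$, to zero. The only additional memory needed is the last $\ell'$ observations.

## 6.3 Theorem

*Make the assumptions of Section 2.1, with $\delta$ fixed and $\varepsilon_0$ sufficiently small. Let $k,m\ge0$ be integers and $1\le s<\infty$. In each case below there are $r$ and $C$ such that, for all sufficiently small $\gamma$,*

$$\Big\|\sup_{\|f\|_{r,m}\le1}\big|E[f(U_n)|\mathcal Y_n]-\pi_n^kf\big|\Big\|_{L^s}\le C\gamma^{k+1}. \tag{36}$$

*(i) The initial law is prepared, and $n\le n_1$ for a fixed $n_1$, on which the constants may depend.*

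*(ii) The initial law is prepared, (H1) holds, and $n\le\exp(\lambda_0/\gamma^2)$. Here $\lambda_0>0$ is a constant independent of $k$, $m$ and $s$.*

*(iii) Both (H1) and (H2) hold, the filter uses resets, and $n\ge C\log(1/\gamma)$. The initial law is arbitrary, the filter starts at any point with $P_0=0$ and $c_{0,j}=0$ for $j\ge1$, and the constants depend on neither choice. If instead the initial law is prepared, and the filter is started accordingly, then (36) holds for every $n\ge0$.*

*In each case $R_n$, $Z_n$ and the $c_{n,j}$ have bounded moments over the stated range.*

**Proof: Step I.** Choose $K$ with $K+1\ge2s(k+1)$, and run the filter of order $K$. Its base points, resets and first $k$ coefficients are those of the filter of order $k$.

It suffices to prove the moment bounds, together with $E\,\mathcal E_n(r,m)=O(\gamma^{K+1})$. Indeed, the Cauchy–Schwarz inequality then gives

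$$E\,\mathcal E_n^s\le(E\,\mathcal E_n)^{1/2}(E\,\mathcal E_n^{2s-1})^{1/2}\le C\gamma^{s(k+1)}.$$

Also $|\pi_n^Kf-\pi_n^kf|\le C\gamma^{k+1}|c_n|$ for $\|f\|_{r,m}\le1$.

**Step II.** Consider (i) and (ii). In both cases the conclusion of Lemma 2.5 is available. By (14), the conditions of Lemma 5.1, with $n_0=0$, fail with probability at most

$$\Pr(\gamma R_0>\varepsilon_1)+Cn\exp\{-\varepsilon_1^2/(C\gamma^2)\}.$$

For small enough $\lambda_0$ this is $O(\gamma^\infty)$ over the stated range. Since always $R_n\le2/\gamma$, (28) and (14) show that $R_n$ has bounded moments. So does $Z_n$, by (29), and so does $c_n$, by Lemma 5.2. Proposition 5.4 and (35) complete these cases.

**Step III.** Now allow resets. Every stretch between resets starts from bounded data. Hence (12) holds on each stretch, and $|c_n|\le\gamma^{-b}$ at all times.

Choose a small $\varepsilon_3\le\varepsilon_1$ with $C_1\varepsilon_3/(1-\rho)\le\varepsilon_1/8$, where $\rho$ is the rate in (28). Suppose that $\gamma\omega_j\le\varepsilon_3$ for $i-\ell'<j\le i$. Over this interval, the orbit of $X_{i-\ell'}$ stays within $C\varepsilon_3$ of the state, and its image under $\psi$ stays within $C\varepsilon_3$ of the observations. If $\varepsilon_3$ is small enough, $\check x_i$ therefore exists, and (H2) gives

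$$d(\check x_i,X_i)\le2\varepsilon_2.$$

Fix $n$, and put $n'\equiv n-\lceil C_2\log(1/\gamma)\rceil$, with $C_2$ to be chosen. We assume $n'\ge\ell'$. Let $\mathcal G$ be the event that $\gamma\omega_j\le\varepsilon_3$ for $n'-\ell'<j\le n$. Its complement has probability $O(\gamma^\infty)$.

Work on $\mathcal G$, with $\gamma\le\varepsilon_2$. For $n'\le i\le n$ we have three facts.

* After the reset test, $\gamma R_i\le\varepsilon_1/2+3\varepsilon_2\le\varepsilon_1$.
* After an actual reset, $\gamma R_i\le3\varepsilon_2$.
* A reset can occur only if $\gamma R_i>\varepsilon_1/4$ just before it.

If the first reset after $n'$ occurs at time $i$, then (28) gives $\varepsilon_1/4<C_1\rho^{i-n'}\varepsilon_1+\varepsilon_1/8$. So $i-n'$ is less than a constant $i_0$. After that reset, (28) gives $\gamma R_j\le3C_1\varepsilon_2+\varepsilon_1/8=\varepsilon_1/4$, which excludes a second one. Thus on $\mathcal G$ there is no reset in $[n'+i_0,n]$.

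**Step IV.** At time $n'+i_0$, start a copy of the filter which never resets. On $\mathcal G$ it agrees with the actual filter up to time $n$.

By (28) and (29), the variables $R_j$ and $Z_j$ of the copy have bounded moments after $O(\log(1/\gamma))$ steps. By Lemma 5.2, its coefficients have bounded moments after $O(\log(1/\gamma))$ more. Apply Proposition 5.4 from that time. After a further $O(\log(1/\gamma))$ steps, the right side of (32) is $O(\gamma^{K+1})$. None of these three delays depends on $C_2$, which we choose large enough to cover them.

The event that the two filters differ at time $n$ belongs to $\mathcal Y_n$, and has probability $O(\gamma^\infty)$. Off this event their errors coincide. On it, all the quantities concerned are bounded by a power of $1/\gamma$. This proves (iii) for $n\ge C\log(1/\gamma)$, from any bounded initial $P_0$ and $c_0$.

Finally, for a prepared law, $\gamma R_0\le3\varepsilon_2$ except with probability $O(\gamma^\infty)$. The argument which excluded a second reset now excludes any reset before time $C\log(1/\gamma)$, except with probability $O(\gamma^\infty)$. Case (ii) and the comparison just made cover this initial interval. ◊

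## 6.4 Corollary (Moments and Exponential Barycentres)

*The following hold uniformly in each case of Theorem 6.3, for $n\ge1$, with remainders in every $L^s$, $s<\infty$.*

*(i) Let $\bar U_n\equiv\log_{\bar x_n}X_n$. The filter of order $k$, together with $\bar x_n$ and $G_nZ_n$, determines each conditional moment of $\bar U_n/\gamma$ to within $O(\gamma^{k+1})$. In particular,*

$$\begin{aligned}E[\bar U_n|\mathcal Y_n]&=\gamma G_nZ_n+\gamma^2\kappa_1+O(\gamma^3),\\ \operatorname{Var}(\bar U_n|\mathcal Y_n)&=\gamma^2P_n+\gamma^3\kappa_2+O(\gamma^4),\end{aligned}\tag{37}$$

*and the third conditional central moment is $\gamma^4\kappa_3+O(\gamma^5)$.*

*(ii) The filter of order $k$ determines a point $\hat x_n$ with $E[\log_{\hat x_n}X_n|\mathcal Y_n]=O(\gamma^{k+2})$.*

For $n=1$, $\bar U_1$ is the vector called $U_\delta$ in [4].

**Proof:** Outside an event of probability $O(\gamma^\infty)$, we have $\gamma U_n=\Theta_{\bar x_n}(\gamma G_nZ_n,\bar U_n)$. Invert this relation and use (5). Then $\bar U_n/\gamma$ equals $G_nZ_n+U_n$, plus polynomial terms of orders $\gamma^2,\dots,\gamma^k$, plus a remainder $O(\gamma^{k+1})$.

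Apply (36) to monomials, and use the moment bounds and Hölder's inequality. This proves the first assertion. The explicit formulas follow because $\pi_n^1$ has moment generating function $e^{\theta\cdot P_n\theta/2}(1+\gamma c_{n,1}(\theta))$.

For (ii), expand

$$\gamma^{-1}\Theta_{x_n}(\gamma v,\gamma u)=u-v+\sum_{i=2}^k\gamma^i\Theta^i(v,u)+O\big(\gamma^{k+1}(|u|+|v|)^{k+2}\big),$$

with polynomials $\Theta^i$. Substitute $v=\sum_{j=1}^k\gamma^jv_j$, and apply $\pi_n^k$ in $u$ to the polynomial part. The constant term in $\gamma$ vanishes. The coefficient of $\gamma^j$ is $-v_j$ plus a bounded polynomial in $P_n$, $c_{n,1},\dots,c_{n,j}$ and $v_1,\dots,v_{j-1}$.

Choose the $v_j$ successively to annihilate these coefficients. They have bounded moments. Put $\hat x_n\equiv\exp_{x_n}(\gamma v)$ if $\gamma|v|\le\varepsilon_0$, and $\hat x_n\equiv x_n$ otherwise. Applying (36) to monomials once more gives (ii). ◊

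## 6.5 Examples

### 6.5.a The quadratic term in the conditional mean

Take $N=M=\mathbb R$, $\xi=0$, $\alpha=1$, $\delta=1$, $X_0=0$, and $\psi(x)=x+1-\cos x$. Put $Z\equiv Y_1/\gamma$. Here $G=P'=\frac12$, $S=2$, $\nabla d\psi(0)=1$ and $\bar c=0$. By (27) and (37),

$$E[X_1|Y_1]=\tfrac12\gamma Z+\tfrac1{16}\gamma^2(Z^2-6)+O(\gamma^3).$$

In formulas (65)–(67) of [4], the centred innovation is $\gamma Z-\gamma^2/2$ and the quadratic form is $z\mapsto-z^2/16$. They give

$$W=\tfrac12\gamma Z-\tfrac1{16}\gamma^2(Z^2+2)+O(\gamma^3).$$

The coefficients of $Z^2$ have opposite signs, and the difference is $\frac18\gamma^2(Z^2-2)+O(\gamma^3)$. In the limit $Z\sim N(0,2)$, so $Z^2-2$ is orthogonal to affine functions of $Z$. This explains why (2), for a fixed smooth $h$, does not detect the difference.

### 6.5.b Mean and covariance are not enough

Take $N=M=\mathbb R$, $\xi=\alpha=0$, and $\psi(x)=x$. Let $X_0=\gamma\{\chi\pm\gamma(\chi^2-1)\}$, with $\chi$ standard Normal. These two laws have mean zero, the same variance, and third moment $O(\gamma^4)$. So both satisfy the moment conditions (62) of [4].

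Taylor expansion and Gaussian integration by parts show that both are prepared, with $P_0=1$ and $c_{0,1}(\theta)=\pm\theta^3$. By (27) and (37),

$$E[X_1|Y_1]=\tfrac12\gamma Z\pm\tfrac38\gamma^2(Z^2-2)+O(\gamma^3).$$

Under both priors, the law of $Z=Y_1/\gamma$ tends to $N(0,2)$ in total variation. Hence no rule which uses only the prior mean, the prior covariance and the observation is within $o(\gamma^2)$ of the conditional mean, in probability, for both.

### 6.5.c The exponential horizon

Take $N=M=\mathbb R/2\pi\mathbb Z$, $\xi=0$, $\alpha=1$, $\delta=1$, $X_0=0$, and $\psi(x)=2x$. Then (H1) holds and (H2) fails. All $c_{n,j}$ with $j\ge1$ vanish, and $P_n\ge\frac15$ for $n\ge1$.

Write $X_n=X_n'+\pi s_n$, with $X_n'\in[0,\pi)$ and $s_n\in\{0,1\}$. The observations depend on $X$ only through $X'$. Given the sequence $X'$, the increments of $s_n$ modulo $2$ are independent. Each takes either value with probability at least $e^{-C/\gamma^2}$, because the ratio of the minimum to the maximum of the wrapped Normal density has a lower bound of that form.

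For $n\ge e^{2C/\gamma^2}$, the conditional law of $s_n$ is therefore within $o(1)$ of uniform. So $d(x_n,X_n)\ge\pi/2$, and hence $U_n=0$, with conditional probability at least $\frac12-o(1)$. Then (36) fails for $f(u)=e^{-\lambda u^2}$ with $\lambda$ large and fixed. Thus, under the hypotheses of Theorem 6.3(ii), the horizon is optimal up to the value of $\lambda_0$.

# References

[1] B. D. O. Anderson and J. B. Moore, Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM J. Control Optim.* 19 (1981), 20–32.

[2] T. Breiten, J. Ramme and J. Schröder, Approximations of the Mortensen observer using higher order extended Kalman filters. arXiv:2604.25643.

[3] R. W. R. Darling, Geometrically intrinsic nonlinear recursive filters I: algorithms. arXiv:math/9809028.

[4] R. W. R. Darling, Geometrically intrinsic nonlinear recursive filters II: foundations. arXiv:math/9809029.

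[5] P. Del Moral and M. Gerber, A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[6] M. Émery and G. Mokobodzki, Sur le barycentre d'une probabilité dans une variété. *Séminaire de Probabilités XXV*, Lecture Notes in Math. 1485 (1991), 220–233.

[7] Y. Ge, P. van Goor and R. Mahony, The geometry of extended Kalman filters on manifolds with affine connection. arXiv:2506.05728.

[8] M. Kurisaki, Asymptotic expansion of the Kallianpur–Striebel formula under perturbations of linear models. arXiv:2608.05842.

[9] M. Kurisaki, Finite-dimensional recursions for small-noise expansions in nonlinear filtering. arXiv:2609.18229.

[10] M. Kurisaki, Finite cumulant towers for small-system-noise expansions in nonlinear filtering. arXiv:2610.21986.

[11] M. Kurisaki and K. Takeda, A second-order asymptotic expansion for nonlinear filtering in the Lorenz–63 system. arXiv:2610.12512.

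[12] S. J. Maybank, A filter with a guaranteed asymptotic performance. *Proc. Roy. Soc. London A* 441 (1993), 33–57.

[13] J. Picard, Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.* 46 (1986), 1098–1125.

[14] J. Picard, Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51 (1991), 843–885.

[15] Y. Song and J. W. Grizzle, The extended Kalman filter as a local asymptotic observer for discrete-time nonlinear systems. *J. Math. Systems Estim. Control* 5 (1995), 59–78.

[16] D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8 (1990), 483–509.

[17] N. Yoshida, Conditional expansions and their applications. *Stochastic Process. Appl.* 107 (2003), 53–81.
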